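\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE \bf A Short Proof of the Guarantees for Hierarchical\\
Attack Identification in Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attacks on a network of nonlinear systems can be located by searching for a sparse explanation of the measurements in a linearized model. Braun, Albrecht and Lucia gave conditions under which this search finds every attacked input, and under which it finds no others. We derive both guarantees from a single Taylor expansion of the whole network along one line segment. The network structure enters only through the number of subsystems in which each variable occurs. The shorter argument also needs a weaker hypothesis, since the maximum degree $M$ in the original conditions is replaced by $M^{1/4}$. Two examples show that neither this exponent nor the constants in the thresholds can be improved.
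\end{abstract}

\section{INTRODUCTION}
When an input of a networked control system is manipulated, the effect travels through the physical couplings and shows up in subsystems that were never attacked. A linear model can trace the effect back to its origin, provided that the linearization error neither hides an attacked input nor imitates one. This paper gives a simple way to establish that it does not.

We study the model of Braun, Albrecht and Lucia~\cite{BAL}. Each subsystem $I$ in a finite set $\mathcal{P}$ has a state $x_I$, an input $u_I$ and coupling variables $z_I$, related by
\begin{equation*}
x_I^+ = f_I(x_I, a_I(u_I), z_{\mathcal{N}_I}), \qquad z_I = h_I(x_I).
\end{equation*}
An unknown attack replaces $u_I$ by $a_I(u_I)$. The set $\mathcal{N}_I$ lists the subsystems acting on $I$, and $z_{\mathcal{N}_I} = (z_J)_{J\in\mathcal{N}_I}$. Stacking the local vectors gives $u\in\mathbb{R}^{d_u}$ and $z\in\mathbb{R}^{d_z}$.

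\subsection{Related Work}
The identification method originates in~\cite{BALifac}. The guarantees considered here are Theorems~1 and~2 of~\cite{BAL}, whose proof is the simplest one known to us. It expands each subsystem separately in multi-index notation and collects the terms by the multinomial theorem. It then merges the local remainders, using that theorem again and accounting for repeated coupling vectors. An $\varepsilon$-$\delta$-criterion for the reconstruction error follows, and is derived a second time for exact identification. The same authors develop the method further in~\cite{BALtac}, of which only the abstract was available to us. In~\cite{BALlocal} they propose local variants and leave guarantees for them to future work.

The linear algebra involved is standard in sparse recovery. Bounding the error by noise level plus tolerance, divided by a smallest singular value, is the argument of Donoho, Elad and Temlyakov~\cite[Theorem~2.1]{DET} and of Babaie-Zadeh and Jutten~\cite[Theorem~4]{BJ}. Sparse recovery from nearly linear observations is studied, e.g., by Blumensath~\cite{Blu}.

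\subsection{Contribution}
After recalling the method in Section~\ref{sec:method}, we prove both guarantees in Section~\ref{sec:proof}. The simplification is to stack the subsystems into one map \emph{before} differentiating. A second partial derivative of this map has few nonzero blocks, and counting them gives a bound that factors into a square at once. This removes the multi-index expansion, both uses of the multinomial theorem and the merging of local remainders. One inequality then serves both theorems, in place of the two $\varepsilon$-$\delta$-estimates. The count also improves the weight $M$ in the conditions of~\cite{BAL} to $M^{1/4}$, which Section~\ref{sec:examples} shows to be the right order.

We retain from~\cite{BAL} the plan of comparing the linearization error with the smallest singular value, and the final comparison of cardinalities. The only analytic tool is the textbook identity
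\begin{equation}\label{eq:taylor}
\gamma(1)-\gamma(0)-\gamma'(0)=\int_0^1(1-t)\,\gamma''(t)\,\mathrm{d}t
\end{equation}
for a $C^2$ curve $\gamma$, which is one integration by parts. It also avoids the Lagrange form of the remainder used in~\cite{BAL}, whose intermediate point need not exist for vector-valued maps.

\section{THE IDENTIFICATION METHOD}\label{sec:method}
As in~\cite{BAL}, we fix a sampling time and drop the time indices. The states are then fixed, and we write $\zeta_I \coloneqq h_I\circ f_I(x_I,\cdot,\cdot)$. The actual attack $\widehat{a}$ shifts the input by $\Delta\widehat{a}=\widehat{a}(u)-u\neq0$ and moves the couplings from their nominal values $\bar z$ to $\bar z+\Delta\widehat z$, so that
\begin{equation}\label{eq:model}
\begin{aligned}
\bar z_I &= \zeta_I(u_I,\bar z_{\mathcal{N}_I}),\\
\bar z_I+\Delta\widehat z_I &= \zeta_I(u_I+\Delta\widehat a_I,\ \bar z_{\mathcal{N}_I}+\Delta\widehat z_{\mathcal{N}_I}).
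\end{aligned}
\end{equation}

\begin{definition}[Attack Set, cf.~\cite{BAL}]
For an attack $a$ with $\Delta a=a(u)-u$, put $\supp(a)\coloneqq\{i:(\Delta a)_i\neq0\}$. The size of this set is written $\|\Delta a\|_0$.
\end{definition}

Let $S_I^a$ and $S_I^{\mathcal{N}}$ be the Jacobians of $\zeta_I$ with respect to its two arguments at $(u_I,\bar z_{\mathcal{N}_I})$. From these matrices and the measured deviations, the method forms
\begin{equation*}
S\coloneqq\operatorname{diag}\big((S_I^a)_{I\in\mathcal{P}}\big),\qquad
b\coloneqq\big(\Delta\widehat z_I-S_I^{\mathcal{N}}\Delta\widehat z_{\mathcal{N}_I}\big)_{I\in\mathcal{P}}.
\end{equation*}
Writing $\sigma_{\min}$ for the smallest singular value of $S$, it solves
\begin{equation}\label{opt:exact}
\min_{\Delta a}\ \|\Delta a\|_0\quad\text{s.t.}\quad S\Delta a=b
\end{equation}
or, for a parameter $\varepsilon>0$, the relaxed problem
\begin{equation}\label{opt:relaxed}
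\min_{\Delta a}\ \|\Delta a\|_0\quad\text{s.t.}\quad \|b-S\Delta a\|_2\le\frac{\varepsilon}{2}\sigma_{\min}.
\end{equation}
It reports the attack set $\supp(a^\ast)$ of a solution $\Delta a^\ast$.

\section{SUFFICIENT CONDITIONS FROM\\ A SINGLE EXPANSION}\label{sec:proof}
Throughout this section we work under the assumptions of~\cite{BAL}, in the following form.
\begin{itemize}
\item \emph{Smoothness.} Each $\zeta_I$ is $C^2$ around the segment joining the two points at which it is evaluated in~\eqref{eq:model}. On this segment, each of its second partial derivatives has Euclidean norm at most $K$.
\item \emph{Rank.} We have $d_z\ge d_u$ and $\sigma_{\min}>0$. In particular, $\|Sw\|_2\ge\sigma_{\min}\|w\|_2$ for all $w$.
\item \emph{Degree.} Each subsystem belongs to at most $M\in\mathbb{N}_0$ of the sets $\mathcal{N}_I$.
\end{itemize}
If being neighbors is mutual, as the proof in~\cite{BAL} tacitly assumes, we can take for $M$ the maximum degree $\max_I|\mathcal{N}_I|$ used there. Remark~\ref{rem:directed} settles the remaining case. We measure the attack by
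\begin{equation*}
\rho\coloneqq\|\Delta\widehat a\|_1+M^{1/4}\|\Delta\widehat z\|_1 .
\end{equation*}
The theorems of~\cite{BAL} are Theorems~\ref{thm:superset} and~\ref{thm:exact} below with $\|\Delta\widehat a\|_1+M\|\Delta\widehat z\|_1$ in place of $\rho$. They follow from ours because $M^{1/4}\le M$. For $K=0$, the thresholds $\delta$ and $\tilde\delta$ below are read as $\infty$.

\begin{lemma}[Residual of a Missed Input]\label{lem:residual}
The actual attack satisfies
\begin{equation}\label{eq:true}
\|b-S\Delta\widehat a\|_2\le\frac K2\rho^2 ,
\end{equation}
and every vector $\Delta a$ with $(\Delta a)_i=0$ satisfies
\begin{equation}\label{eq:missed}
\sigma_{\min}|(\Delta\widehat a)_i|\le\frac K2\rho^2+\|b-S\Delta a\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $F(a,z)\coloneqq\big(\zeta_I(a_I,z_{\mathcal{N}_I})\big)_{I\in\mathcal{P}}$ and consider the curve $\gamma(t)\coloneqq F\big((u,\bar z)+tv\big)$ with $v\coloneqq(\Delta\widehat a,\Delta\widehat z)$. By~\eqref{eq:model} and the chain rule, the left side of~\eqref{eq:taylor} is $b-S\Delta\widehat a$.

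The $j$th scalar variable of $F$ occurs in at most $n_j$ blocks, where $n_j=1$ for an input and $n_j=M$ for a coupling variable. So $\partial_j\partial_kF$ has at most $\min\{n_j,n_k\}\le\sqrt{n_jn_k}$ nonzero blocks, each of norm at most $K$ along the segment. Hence $\|\partial_j\partial_kF\|_2\le K(n_jn_k)^{1/4}$ there, and
\begin{align*}
\|\gamma''(t)\|_2&=\Big\|\sum_{j,k}v_jv_k\,\partial_j\partial_kF\Big\|_2\\
&\le K\Big(\sum_j n_j^{1/4}|v_j|\Big)^2=K\rho^2 .
\end{align*}
Inserting this into~\eqref{eq:taylor} gives~\eqref{eq:true}. If $(\Delta a)_i=0$, then $\sigma_{\min}|(\Delta\widehat a)_i|\le\|S\Delta\widehat a-S\Delta a\|_2$, and~\eqref{eq:missed} follows from~\eqref{eq:true} and the triangle inequality.
\end{proof}

Both guarantees can now be read off.

\begin{theorem}[Identification of a Superset]\label{thm:superset}
Suppose that $0<\varepsilon<\min_{i\in\supp(\widehat a)}|(\Delta\widehat a)_i|$ and $\rho\le\delta\coloneqq\sqrt{2\varepsilon\sigma_{\min}/K}$. Then every feasible point $\Delta a^\ast$ of~\eqref{opt:exact} satisfies
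\begin{equation*}
\supp(a^\ast)\supseteq\supp(\widehat a).
\end{equation*}
\end{theorem}
\begin{proof}
For $\Delta a=\Delta a^\ast$, the right side of~\eqref{eq:missed} is at most $\varepsilon\sigma_{\min}$. Thus $(\Delta a^\ast)_i=0$ forces $|(\Delta\widehat a)_i|\le\varepsilon$, which means that $i\notin\supp(\widehat a)$.
\end{proof}

\begin{theorem}[Identification of the Attack Set]\label{thm:exact}
Suppose that $0<\varepsilon<\min_{i\in\supp(\widehat a)}|(\Delta\widehat a)_i|$ and $\rho\le\tilde\delta\coloneqq\sqrt{\varepsilon\sigma_{\min}/K}$. Then every global minimizer $\Delta a^\ast$ of~\eqref{opt:relaxed} satisfies
\begin{equation*}
\supp(a^\ast)=\supp(\widehat a).
\end{equation*}
\end{theorem}
\begin{proof}
For $\Delta a=\Delta a^\ast$, both terms on the right of~\eqref{eq:missed} are at most $\varepsilon\sigma_{\min}/2$, so again $\supp(a^\ast)\supseteq\supp(\widehat a)$. By~\eqref{eq:true}, $\Delta\widehat a$ is feasible for~\eqref{opt:relaxed}. Hence $\|\Delta a^\ast\|_0\le\|\Delta\widehat a\|_0$, and the inclusion is an equality.
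\end{proof}

\begin{remark}\label{rem:directed}
With one-way couplings, $\max_I|\mathcal{N}_I|$ can be smaller than every admissible $M$. Theorem~1 of~\cite{BAL} still holds with this smaller number. To see this, run the proof of Lemma~\ref{lem:residual} with the single block $\zeta_I$ in place of $F$. All $n_j$ are then~$1$, and $S$, $b$, $\rho$ become $S_I^a$, $b_I$ and
\begin{equation*}
\rho_I\coloneqq\|\Delta\widehat a_I\|_1+\|\Delta\widehat z_{\mathcal{N}_I}\|_1\le\|\Delta\widehat a\|_1+|\mathcal{N}_I|\,\|\Delta\widehat z\|_1 .
\end{equation*}
Since $S$ is block diagonal, $\|S_I^aw\|_2\ge\sigma_{\min}\|w\|_2$ for all $w$. The proof of Theorem~\ref{thm:superset} therefore shows that no attacked input of $I$ is missed when $\rho_I\le\delta$. In contrast, Theorem~2 of~\cite{BAL} would be false under this reading, as Section~\ref{sec:star} shows.
\end{remark}

\section{SHARPNESS OF THE CONDITIONS}\label{sec:examples}
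The proof is complete at this point. We add two examples to assess how much the short argument gives away. In both, all local inputs and couplings are scalar, all nominal values are zero, and $K=\sigma_{\min}=1$.

\subsection{A Single Subsystem}
Take one subsystem without neighbors, $M=0$ and $\zeta(a)=a-a^2/2$. An attack $\Delta\widehat a=\alpha>0$ gives $\rho=\alpha$ and $b=\alpha-\alpha^2/2$.

For $\alpha=2$, the solution of~\eqref{opt:exact} is zero and misses the attack, while $\rho/\delta=2/\sqrt{2\varepsilon}\to1$ as $\varepsilon\uparrow2$. For $1<\alpha<2$ and $\varepsilon=2\alpha-\alpha^2\in(0,\alpha)$, we have $b=\varepsilon/2$. So the solution of~\eqref{opt:relaxed} is zero, while $\rho/\tilde\delta=\alpha/\sqrt\varepsilon\to1$ as $\alpha\downarrow1$. Consequently, neither $\delta$ nor $\tilde\delta$ can be multiplied by a constant greater than one.

\subsection{A Star Network}\label{sec:star}
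Take a center $0$ and leaves $J=1,\dots,M$ with $\mathcal{N}_J=\{0\}$ and
\begin{equation*}
\zeta_0=a_0,\qquad \zeta_J=a_J+z_0^2/2 .
\end{equation*}
Being neighbors can be made mutual by letting the leaves act on a state of the center that $h_0$ ignores. Here $S$ is the identity and $b=\Delta\widehat z$. We attack only the center, by $\alpha\coloneqq1/M$, and choose $\varepsilon\coloneqq\sqrt M\alpha^2/2<\alpha$. Then
\begin{equation*}
\Delta\widehat z=(\alpha,\alpha^2/2,\dots,\alpha^2/2),\qquad\|\Delta\widehat z\|_1=3\alpha/2 .
\end{equation*}
A vector supported on the center leaves a residual of at least $\sqrt M\alpha^2/2=\varepsilon$ and is infeasible for~\eqref{opt:relaxed}. Since $b$ itself is feasible, minimizers exist, and none has the correct attack set. On the other hand, $\tilde\delta=\alpha M^{1/4}/\sqrt2$, so
\begin{equation*}
\|\Delta\widehat a\|_1+c\|\Delta\widehat z\|_1\le\tilde\delta
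\quad\text{for all}\quad c\le\frac{\sqrt2M^{1/4}-2}{3}.
\end{equation*}
Hence no weight of smaller order than $M^{1/4}$ is admissible in Theorem~\ref{thm:exact}.

For $M=256$, this range contains $c=1$. If we take $\mathcal{N}_0=\emptyset$ instead, the computation is unchanged and $\max_I|\mathcal{N}_I|=1$. This is the counterexample announced in Remark~\ref{rem:directed}.

\section{CONCLUSION}
We obtained both identification guarantees of~\cite{BAL} by expanding one curve and counting the blocks in which each variable occurs. The thresholds are the original ones and cannot be enlarged by a constant factor. The weight of the coupling deviations drops from $M$ to $M^{1/4}$, which is the optimal order for exact identification by the relaxed problem.

\end{document}
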